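# Goodness-of-Fit Testing, Two-Sample Testing and Learning for Leverage Score Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A leverage score model hides an $n\times d$ matrix. A query reweights the rows, within a ratio $\kappa$, and receives one row index drawn according to the resulting leverage scores. Gu, Song and Yin determined how many queries distinguish two given models, and left goodness-of-fit and two-sample testing open. We solve both problems, and the problem of learning the model, with error $\epsilon$ measured at the worst input and no assumption on the matrix beyond full column rank. Up to factors $\mathrm{poly}(d,\kappa,1/\epsilon,\log n)$, goodness-of-fit testing takes $\sqrt n$ queries, while two-sample testing and learning take $n$ queries for $d\ge2$. The main step is a structural theorem showing that polynomially many inputs, chosen according to the model, control all the others. We also show that non-adaptive two-sample tests need exponentially many queries, that testing is NP-hard, and that the dependence on $\kappa$ cannot be polylogarithmic.

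## 1 Introduction

Leverage scores measure the importance of each row of a matrix. They serve as sampling probabilities in numerical linear algebra and graph sparsification, and many optimization methods recompute them as the rows are reweighted. Gu, Song and Yin [GSY24] turned this dependence on the weights into a query model, by analogy with a softmax unit.

The model $\mathtt{Leverage}_A$ is specified by a matrix $A\in\mathbb R^{n\times d}$ of rank $d$. An input is a vector $s$ with $c\le s_i^2\le C$ for all $i$. Writing $A_s=\mathrm{Diag}(s)^{-1}A$, the output is $i\in[n]$ with probability $(A_s(A_s^\top A_s)^{-1}A_s^\top)_{ii}/d$. We put $\kappa=C/c$, assume $\kappa\ge2$, and compare models by

$$\Delta(A,B)=\max_s\ \mathrm{TV}(\mathtt{Leverage}_A(s),\mathtt{Leverage}_B(s)).$$

When both candidates are known, [GSY24] shows that it is optimal, up to a constant factor, to repeat the most informative input. That paper closes by asking about goodness-of-fit and two-sample testing. There one or both models are unknown, and so is the informative input. This leads to the following question.

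> *Can polynomially many queries confirm that a leverage score model behaves correctly on every input?*

The log-odds of a softmax model are linear in the input. Leverage score models have no such linearity. Two of them can be exponentially close on every input of a prescribed polynomial-size list, and still differ noticeably elsewhere. We show that the answer is nevertheless yes.

### 1.1 Main Result

**Theorem 1.1** (Informal statement of Theorems 4.1 and 5.1). *Let $d\ge2$. Up to factors $\mathrm{poly}(d,\kappa,1/\epsilon,\log n)$, the query complexity is 1) $\Theta(\sqrt n)$ for goodness-of-fit testing, and 2) $\Theta(n)$ for two-sample testing and for learning the model on all inputs.*

For ordinary distributions, two-sample testing takes only $\Theta(n^{2/3})$ samples [CDVV14]. The upper bounds above come from a statement about the function $w\mapsto\log\det(A^\top\mathrm{Diag}(w)A)$.

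**Theorem 1.2** (Informal statement of Corollary 3.3). *For every real $N\times d$ matrix of rank $d$, this function can be learned on the whole box of allowed weights from $O(N^7)$ adaptive evaluations with inverse polynomial additive error.*

Three natural strengthenings of Theorem 1.1 fail.

**Theorem 1.3** (Informal statement of Theorems 4.2, 4.3 and 4.4). *1) Non-adaptive two-sample tests need $2^{\Omega(d)}$ queries, even when $n,\kappa,1/\epsilon\le\mathrm{poly}(d)$. 2) Neither testing problem has a polynomial-time algorithm unless $\mathsf{NP}\subseteq\mathsf{BPP}$. 3) No goodness-of-fit test uses only $\mathrm{poly}(n,\log\kappa,1/\epsilon)$ queries.*

Our upper bounds concern queries, not running time. Their exponents in $d$, $\kappa$ and $1/\epsilon$ are large, and we do not optimize them.

### 1.2 Related Work

**Leverage Scores.** The closest work is [GSY24], which treats two known hypotheses. The inversion problem of [LSW+24] takes the matrix as known and seeks the reweighting. We know of no earlier polynomial query bound for the three problems studied here in general rank.

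**Conditional Sampling.** For $d=1$, the model is a bounded-weight form of conditional sampling [CFGM13, CRS15], or equivalently of the multinomial logit model. Chierichetti et al. [CGK+26] learn a multinomial logit on all subsets with $O(\epsilon^{-2}n\log n)$ queries, and with polynomially many non-adaptive queries. They need no analogue of $\kappa$. Theorem 1.3 shows that neither non-adaptivity nor independence of $\kappa$ extends to general rank.

**Principal Minors.** A symmetric matrix can be recovered, up to conjugation by signs, from exact principal minors [RKT15]. See [ACG+26] for general matrices with exact black-box access. The noisy recovery results of [UBMR17, BU24] assume a lower bound on the nonzero entries, and need accuracy exponentially small in a cycle-length parameter. We take from this literature the expansion of small minors into cycles, the use of $\mathbb F_2$ for signs, and the idea of hiding a sign on a long cycle. Our guarantee concerns outputs rather than parameters, and needs neither assumption.

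**Roadmap.** Section 2 defines the problems and collects basic facts. Section 3 proves the structural theorem. Sections 4 and 5 give the lower and upper bounds. Section 6 discusses the results, and Section 7 concludes. Deferred proofs appear in Appendix A.

## 2 Preliminaries

Section 2.1 fixes notation, Section 2.2 defines the problems, and Section 2.3 relates the model to a log-determinant.

### 2.1 Notation

All model matrices are real with full column rank, and $n\ge2$. For a matrix $X$, let $\|X\|_1$ be the sum and $\|X\|_{\max}$ the maximum of the absolute values of its entries. We write $\circ$ for the entrywise product and set $\mathrm{sgn}(0)=1$. For symmetric $X$, the matrix $X_I$ is the principal submatrix on $I$. For a model matrix, $A_I$ consists of the rows in $I$. Constants in $O(\cdot)$ are absolute.

Let $R=\frac12\log\kappa>1/3$. We describe an input by $\theta_i=\log(\sqrt{cC}/s_i^2)\in[-R,R]$, or by the weights $w=e^\theta$. Scaling all weights equally has no effect. Let $P_A(\theta)$ be the orthogonal projection onto the column space of $\mathrm{Diag}(e^{\theta/2})A$, and define

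$$p_A(\theta)=\frac{\mathrm{diag}(P_A(\theta))}{d},\qquad F_A(\theta)=\log\frac{\det(A^\top\mathrm{Diag}(e^\theta)A)}{\det(A^\top A)},\qquad G_A=P_A(0)\circ P_A(0).$$

Thus $p_A(\theta)$ is the output distribution.

### 2.2 Hypothesis Testing

**Definition 2.1.** Let $0<\epsilon<1$. Each task must succeed with probability at least $2/3$.

- *Goodness-of-fit testing:* given $A$ and queries to $B$, distinguish $\Delta(A,B)=0$ from $\Delta(A,B)>\epsilon$.
- *Two-sample testing:* do the same with only query access to both models.
- *Learning:* given queries to $B$, output $\widehat B\in\mathbb R^{n\times d}$ with $\Delta(\widehat B,B)\le\epsilon$.

**Lemma 2.2** ([Pan08, VV17]). *For a known distribution $q$ on $[n]$, one can distinguish $p=q$ from $\mathrm{TV}(p,q)>\xi$, with error probability $\beta$, using $O(\sqrt n\,\xi^{-2}\log(2/\beta))$ samples from $p$. For uniform $q$, $\xi=1/10$ and constant $\beta<1/2$, one needs $\Omega(\sqrt n)$ samples.*

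### 2.3 Leverage Score Model

Let $u_1,\dots,u_n$ be the rows of an orthonormal basis matrix for the column space of $A$. Put $M_A(y)=\sum_iy_iu_iu_i^\top$. Then $\|M_A(y)\|_{\rm op}\le\|y\|_\infty$, $F_A(\theta)=\log\det M_A(w)$, and

$$p_A(\theta)_i=\frac{w_i}{d}u_i^\top M_A(w)^{-1}u_i,\qquad (G_Ay)_i=u_i^\top M_A(y)u_i,\qquad y^\top G_Ay=\|M_A(y)\|_F^2.\tag{1}$$

Differentiation gives $\nabla F_A=d\,p_A$ and $\nabla^2F_A=\mathrm{Diag}(d\,p_A)-P_A\circ P_A$. The row sums of $P_A\circ P_A$ are $d\,p_A$, so

$$0\le h^\top\nabla^2F_A\,h\le d\|h\|_\infty^2,\qquad \mathrm{TV}(p_A(\theta),p_A(\theta'))\le\|\theta-\theta'\|_\infty.\tag{2}$$

The identity $\det(I+XY)=\det(I+YX)$ gives

$$e^{F_A(\theta+h)-F_A(\theta)}=\sum_{I\subseteq[n]}\det(P_A(\theta)_I)\prod_{i\in I}(e^{h_i}-1).\tag{3}$$

By Cauchy–Binet, $p_A(\theta)$ is the law of a uniform element of a random $d$-element set $S$ with

$$\Pr[S]\propto w^S\det(A_S)^2,\qquad w^S=\prod_{i\in S}w_i.\tag{4}$$

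The next two lemmas let us work with $F$ in place of $p$. The first is an instance of path sampling [GM98].

**Lemma 2.3.** *For $\theta\in[-R,R]^n$, one can estimate $F_B(\theta)$ within $\eta$, with failure probability $\beta$, using $O(d^2R^2\eta^{-2}\log(2/\beta))$ non-adaptive queries.*

*Proof.* Draw $t$ uniformly from $[0,1]$ and then $i\sim p_B(t\theta)$. The variable $d\cdot\theta_i$ lies in $[-dR,dR]$ and has mean $F_B(\theta)$. Apply Hoeffding's inequality. ∎

**Lemma 2.4.** *Let $0<\gamma\le1/30$. If $|F_A-F_B|\le\gamma^2$ on $[-R+2\gamma,R-2\gamma]^n$, then $\Delta(A,B)\le8\gamma$.*

*Proof.* Put $D=F_A-F_B$. For $\|\theta\|_\infty\le R-3\gamma$, let $h=\mathrm{sgn}(\nabla D(\theta))$. By (2),

$$2\gamma^2\ge D(\theta+\gamma h)-D(\theta)\ge\gamma\|\nabla D(\theta)\|_1-d\gamma^2/2.$$

Hence $\mathrm{TV}(p_A(\theta),p_B(\theta))=\|\nabla D(\theta)\|_1/(2d)\le2\gamma$. Every input is within $3\gamma$ of such a point, which adds at most $6\gamma$ by (2). ∎

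## 3 General Result

Section 3.1 states the structural theorem and its consequences. Section 3.2 proves two lemmas, and Section 3.3 proves the theorem. Throughout this section, model matrices are $N\times d$ and inputs lie in a box $[-r,r]^N$ with $1/4\le r\le R$.

### 3.1 Few Inputs Control All Inputs

**Definition 3.1** (Probe set). For an input $\theta$ and $0\le k\le N$, let $\theta_{\le k}=(\theta_1,\dots,\theta_k,0,\dots,0)$. To *nudge* a coordinate is to subtract $1/4$ if it is nonnegative and to add $1/4$ otherwise. The set $\mathcal N(\theta)$ consists of all points obtained from some $\theta_{\le k}$ by nudging at most four coordinates.

This set lies in the box and has $O(N^5)$ elements. The following is a bound of eluder-dimension type [RV13], in which each input is accompanied by its probe set.

**Theorem 3.2.** *Let $0<\alpha<1$ and $\eta=c_0(\alpha/(N^5\kappa^3))^{12}$, where $c_0>0$ is a small absolute constant. Let $A,B_1,\dots,B_T$ be matrices and $\theta^{(0)}=0,\theta^{(1)},\dots,\theta^{(T)}$ be inputs. Suppose that for every $t\in[T]$,*

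$$|F_{B_t}-F_A|\le\eta\ \text{ on }\bigcup_{u<t}\mathcal N(\theta^{(u)}),\qquad |F_{B_t}(\theta^{(t)})-F_A(\theta^{(t)})|>\alpha.$$

*Then $T\le\binom N2$.*

**Corollary 3.3.** *Let $\alpha$ and $\eta$ be as above.*

1. *Every $A$ has a set $\mathcal T$ of $O(N^7)$ inputs such that, for every $B$, if $|F_B-F_A|\le\eta$ on $\mathcal T$, then $|F_B-F_A|\le\alpha$ on the box.*
2. *From $O(N^7)$ adaptive evaluations of an unknown $F_B$, each with error at most $\eta/2$, one can find $B'$ with $|F_{B'}-F_B|\le2\alpha$ on the box.*

*Proof.* For part 1, start with $\mathcal T=\mathcal N(0)$. While some $B$ violates the claim at some $\theta$, add $\mathcal N(\theta)$ to $\mathcal T$. Theorem 3.2 allows at most $\binom N2$ rounds.

For part 2, first evaluate on $\mathcal N(0)$. Call a matrix consistent if it fits all evaluations within $\eta/2$. The true matrix is consistent. While two consistent matrices differ by more than $2\alpha$ at some $\theta$, evaluate on $\mathcal N(\theta)$. One of the two differs from the truth by more than $\alpha$ at $\theta$, and by at most $\eta$ at all earlier evaluations. So there are at most $\binom N2$ rounds. Output any consistent matrix. ∎

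### 3.2 Multiplying Sign Patterns

Call symmetric matrices $P,P'$ *$\delta$-similar* if for every set $I$ of at most four indices there is a diagonal sign matrix $E$ with $\|P'_I-EP_IE\|_{\max}\le\delta$. The matrix $E$ may depend on $I$.

**Lemma 3.4.** *If $|F_A-F_B|\le\eta\le1$ on $\mathcal N(\theta)$, then $P_A(\theta_{\le k})$ and $P_B(\theta_{\le k})$ are $O(\eta^{1/12})$-similar for every $k$.*

*Proof.* Call the two projections $P$ and $P'$. Apply (3) to the nudges of $\theta_{\le k}$. Since $|e^{\pm1/4}-1|\ge1/5$, inclusion–exclusion shows that their principal minors of order at most four agree within $O(\eta)$. Expanding the minors in increasing order, the following also agree within $O(\eta)$:

- the entries $P_{ii}$ and the squares $P_{ij}^2$;
- the triangle products $P_{ij}P_{jl}P_{li}$;
- the sum of the three four-cycle products on any four indices.

Fix a four-cycle, with products $z,z'$ in $P,P'$, and let $ij$ be a chord. Since $zP_{ij}^2$ is a product of two triangle products, $|z-z'|P_{ij}^2=O(\eta)$. If $|P_{ij}|\ge\eta^{1/3}$, this gives $|z-z'|=O(\eta^{1/3})$. Otherwise, the other two four-cycles, which both use $ij$, have products $O(\eta^{1/3})$ in both matrices. The bound on the sum then gives the same conclusion.

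Now fix $|I|\le4$. Join distinct $i,j\in I$ when $|P_{ij}|>K\eta^{1/12}$, for a large constant $K$. Each cycle of this graph has the same product sign in $P$ and $P'$. Propagating signs along a spanning forest gives $E$ with $\mathrm{sgn}(P'_{ij})=E_{ii}E_{jj}\,\mathrm{sgn}(P_{ij})$ on every edge. The entries of $P'_I-EP_IE$ are $O(\sqrt\eta)$ on edges and on the diagonal, and $O(\eta^{1/12})$ elsewhere. ∎

Define the *sign pattern* of $B$ relative to $A$ by

$$\sigma_B(\theta)=\mathrm{sgn}(P_A(\theta))\circ\mathrm{sgn}(P_B(\theta)).$$

It is symmetric with unit diagonal. The next lemma is the heart of the paper. It says that a product of patterns that go undetected on the way to $\theta$ has almost no effect at $\theta$.

**Lemma 3.5.** *Let $\delta<1/(8N^3)$, and let $(B_a)_{a\in J}$ be a finite, possibly empty, family. Suppose $P_{B_a}(\theta_{\le k})$ and $P_A(\theta_{\le k})$ are $\delta$-similar for all $a\in J$ and $0\le k\le N$. Put*

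$$X_k=P_A(\theta_{\le k})\circ\prod_{a\in J}\sigma_{B_a}(\theta_{\le k}),$$

*where the product is entrywise. If $\|P_B(0)-X_0\|_{\max}\le\delta$, then $|F_B(\theta)-F_A(\theta)|=O(N^5\kappa^3\delta)$.*

*Proof.* Write $P_k=P_A(\theta_{\le k})$. We use the following observation twice.

$(*)$ Suppose $\|P_{B_a}(\theta_{\le k})_I-E_a(P_k)_IE_a\|_{\max}\le\delta'$ for all $a$, and put $E=\prod_aE_a$. Then $(X_k)_I$ equals $E(P_k)_IE$ at every entry where $|P_k|>\delta'$. In particular, $\|(X_k)_I-E(P_k)_IE\|_{\max}\le2\delta'$.

Indeed, at such an entry $(i,j)$, the pattern of $B_a$ is exactly $(E_a)_{ii}(E_a)_{jj}$. The error does not grow with $|J|$.

**Step 1: $X_k$ is nearly a projection.** Fix $i,j$ and consider the identity

$$\sum_l(P_k)_{il}(P_k)_{lj}-(P_k)_{ij}=0.$$

Call a term large if each of its factors exceeds $\delta$ in absolute value. Any two large terms involve at most four indices. By $(*)$, replacing $P_k$ with $X_k$ multiplies both by the same sign $E_{ii}E_{jj}$. Thus all large terms are multiplied by one common sign. Every other term has absolute value at most $\delta$. Therefore $\|X_k^2-X_k\|_{\max}\le2(N+1)\delta$.

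Every real $x$ is within $2|x^2-x|$ of $\{0,1\}$. Rounding the eigenvalues of $X_k$ gives an orthogonal projection $Q_k$ with $\|Q_k-X_k\|_F\le8N^2\delta$. Since $\mathrm{tr}\,X_k=d$ and $8N^3\delta<1$, this projection has rank $d$.

**Step 2: $X_k$ nearly obeys the reweighting rule.** Put $\omega=e^{\theta_k}$. By the Sherman–Morrison formula, multiplying weight $k$ by $\omega$ transforms a projection by the map

$$\Phi_k(X)_{ij}=b_ib_j\Big(X_{ij}-\frac{(\omega-1)X_{ik}X_{kj}}{1+(\omega-1)X_{kk}}\Big),$$

where $b_k=\sqrt\omega$ and $b_i=1$ for $i\ne k$.

Consider symmetric $X$ with entries in $[-1,1]$ and diagonal in $[0,1]$. On this convex set, $|\omega-1|/(1+(\omega-1)X_{kk})\le\sqrt\kappa$. Hence $\Phi_k$ is $L$-Lipschitz in $\|\cdot\|_{\max}$, with $L=4\kappa^{3/2}$. It commutes with conjugation by diagonal sign matrices. If $k\in I$, then $\Phi_k(X)_I$ depends only on $X_I$.

Take $I=\{i,j,k\}$. The matrices $E_a$ that give error $\delta$ on $I$ at step $k-1$ therefore give error $L\delta$ at step $k$. Applying $(*)$ at both steps, with the same $E$, gives

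$$\|X_k-\Phi_k(X_{k-1})\|_{\max}\le4L\delta.$$

With Step 1, this yields $\|Q_k-\Phi_k(Q_{k-1})\|_{\rm op}=O(N^3L\delta)$.

**Step 3: the errors add.** For orthogonal projections $P,Q$ of equal rank,

$$\|P-Q\|_{\rm op}=\max\{\mathrm{dist}(x,\mathrm{range}\,Q):x\in\mathrm{range}\,P,\ \|x\|_2=1\}.$$

Any composition $\Phi_k\cdots\Phi_j$ multiplies the range by one diagonal matrix of condition number at most $\sqrt\kappa$. The whole composition is thus $\sqrt\kappa$-Lipschitz on rank-$d$ projections. Telescoping gives

$$\|P_B(\theta_{\le k})-Q_k\|_{\rm op}\le\sqrt\kappa\Big(\|P_B(0)-Q_0\|_{\rm op}+\sum_{j=1}^k\|\Phi_j(Q_{j-1})-Q_j\|_{\rm op}\Big)=O(N^4\kappa^2\delta).$$

Since $X_k$ and $P_k$ have the same diagonal, the diagonals of $P_B(\theta_{\le k})$ and $P_k$ agree within $O(N^4\kappa^2\delta)$. By (3),

$$F_B(\theta)=\sum_{k=1}^N\log\big(1+(e^{\theta_k}-1)P_B(\theta_{\le k-1})_{kk}\big),$$

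and likewise for $A$. Each summand is $\sqrt\kappa$-Lipschitz in the diagonal entry, which proves the lemma. ∎

### 3.3 Proof of Theorem 3.2

The patterns $\sigma_{B_t}(0)$ lie in a group isomorphic to $\mathbb F_2^{\binom N2}$. If $T>\binom N2$, they satisfy a nontrivial linear relation. Let $t$ be the smallest index in it. Then

$$\sigma_{B_t}(0)=\prod_{a\in J}\sigma_{B_a}(0)\qquad\text{for some }J\subseteq\{t+1,\dots,T\}.$$

For each $a\in J$, we have $|F_{B_a}-F_A|\le\eta$ on $\mathcal N(\theta^{(t)})$. By Lemma 3.4, this family satisfies the hypothesis of Lemma 3.5 at $\theta^{(t)}$, with $\delta=O(\eta^{1/12})$.

The matrix $X_0$ has the signs of $P_{B_t}(0)$ and the magnitudes of $P_A(0)$. Lemma 3.4 applied to $\mathcal N(0)$ gives $\|P_{B_t}(0)-X_0\|_{\max}\le\delta$. Hence

$$|F_{B_t}(\theta^{(t)})-F_A(\theta^{(t)})|=O(N^5\kappa^3\eta^{1/12})\le\alpha$$

for small $c_0$, a contradiction. ∎

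## 4 Lower Bound

Section 4.1 treats the dependence on $n$. Section 4.2 treats adaptivity, computation and the input constraint.

### 4.1 Dependence on the Number of Rows

**Theorem 4.1.** *Let $d\ge2$, $n\ge2d$ and $\epsilon\le1/(30d)$. Goodness-of-fit testing needs $\Omega(\sqrt n/\kappa)$ queries. Two-sample testing and learning need $\Omega(n/\kappa)$ queries.*

*Proof.* We use instances of rank $d_0\in\{1,2\}$ at distance more than $1/10$. A direct sum with $I_{d-d_0}$ multiplies distances by $d_0/d$ and gives the algorithm no further information.

**Goodness-of-fit.** In rank one, $p_B(\theta)_i\propto w_ip_B(0)_i$, and $p_B(0)$ is an arbitrary distribution. Rejection sampling simulates a query using at most $\kappa$ samples of $p_B(0)$ in expectation. Apply Lemma 2.2.

**Two-sample testing.** Take $n$ even, adding a zero row if needed. For $z\in\{\pm1\}^n$ with sum zero, let row $i$ of $A_z$ be $(1,0)$ if $z_i=1$ and $(0,1)$ otherwise. Put $\bar w=w/\|w\|_1$ and $\beta=\langle\bar w,z\rangle$. The output probabilities are $p_i=\bar w_i/(1+z_i\beta)$, so

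$$\mathrm{KL}(\bar w\,\|\,p)=\sum_i\bar w_i\log(1+z_i\beta)\le\beta^2.$$

For fixed $w$ and uniform $z$, we have $\mathbb E\beta^2\le\|\bar w\|_2^2\le\kappa/n$.

Give the tester $(A_z,A_{z'})$, where either $z'=z$ or $z'$ is independent of $z$. Compare both cases with a reference experiment that answers every query from $\bar w$. There the queries are independent of $z,z'$. By the chain rule, convexity and Pinsker's inequality, each transcript of $m$ queries is within $\sqrt{m\kappa/(2n)}$ of the reference transcript in total variation.

Now put weight $2$ on $\{i:z_i=1\}$ and weight $1$ elsewhere. This set has probability $1/2$ under $A_z$. For independent $z'$, it has probability $2/3+o(1)$ under $A_{z'}$, with probability $1-o(1)$. The tester must therefore distinguish the two cases, which forces $m=\Omega(n/\kappa)$.

**Learning.** Amplify the success probability of a learner by a constant number of repetitions, and run it on both models. This estimates their distance within $1/(15d)$, which distinguishes $0$ from $1/(5d)$. ∎

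### 4.2 Adaptivity, Computation and the Input Constraint

The following theorems are proved in Appendices A.1 and A.2. In each, $\epsilon=1/(2d)$.

**Theorem 4.2.** *For $d\ge3$, $n=2d$ and $\kappa=50d^3$, every non-adaptive two-sample test needs $\Omega((4/3)^d)$ queries.*

**Theorem 4.3.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no goodness-of-fit or two-sample test for rational matrices runs in time polynomial in $n$, $\kappa$, $1/\epsilon$ and their bit length.*

**Theorem 4.4.** *For infinitely many $d$, with $n=2d$ and some $\kappa=2^{O(d^3)}$, every goodness-of-fit test needs $2^{\Omega(\sqrt d)}$ queries.*

## 5 Upper Bound

Corollary 3.3 and Lemmas 2.3 and 2.4 already give $\mathrm{poly}(n,\kappa,1/\epsilon)$ queries. We now obtain the right dependence on $n$. Section 5.1 states three lemmas, and Section 5.2 combines them.

**Theorem 5.1.**

1. *Goodness-of-fit testing can be done with $\sqrt n\cdot\mathrm{poly}(d,\kappa,1/\epsilon)$ non-adaptive queries.*
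2. *Learning and two-sample testing can be done with $n\cdot\mathrm{poly}(d,\kappa,1/\epsilon,\log n)$ queries.*

### 5.1 Reducing the Number of Rows

Once $G_B$ is approximately known, we can replace $B$ by a matrix with few rows.

**Lemma 5.2.** *Given $A$ and $0<\gamma\le1/30$, one can randomly choose $N=O(d^6\kappa^2/\gamma^2)$ row indices with positive scaling factors, together with maps*

$$[-R+2\gamma,R-2\gamma]^n\xrightarrow{\ \psi\ }[-R+\gamma,R-\gamma]^N\xrightarrow{\ \chi\ }[-R,R]^n,$$

*with the following property. Fix $0<\zeta<1$ and any $B$ with $\|G_A-G_B\|_1\le c_1(\zeta/(d\kappa))^2$, where $c_1>0$ is an absolute constant. Let $\widetilde B$ consist of the chosen, rescaled rows of $B$. With probability at least $0.95$, the matrix $\widetilde B$ has rank $d$ and, for all $\theta,\phi$,*

$$|F_B(\theta)-F_{\widetilde B}(\psi(\theta))+F_{\widetilde B}(\psi(0))|\le\zeta,\tag{5}$$

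$$|F_{\widetilde B}(\phi)-F_B(\chi(\phi))+F_B(\chi(0))|\le\zeta.\tag{6}$$

The next two lemmas show how to test and how to learn $G_B$.

**Lemma 5.3.** *Given $A$ and $0<\xi\le1/16$, there is a set of at most $d^2+1$ inputs with the following property. Every $B$ with $\mathrm{TV}(p_A,p_B)\le\xi$ at these inputs satisfies $\|G_A-G_B\|_1=O(d^4\xi^{1/8})$.*

**Lemma 5.4.** *For $0<g<1$, using $n\cdot\mathrm{poly}(d,1/g,\log n)$ queries one can find $\widehat G$ with $\|\widehat G-G_B\|_1\le g$, with probability at least $0.95$.*

These lemmas are proved in Appendices A.3, A.4 and A.5.

### 5.2 Proof of Theorem 5.1

Set $\gamma=\epsilon/30$ and $\alpha=\gamma^2/10$. Take $N$ from Lemma 5.2, and take $\eta\le\alpha$ from Theorem 3.2 with $r=R-\gamma$. Put $\zeta=\eta/8$ and $g=c_1(\zeta/(d\kappa))^2$. Then $N$, $1/\eta$ and $1/g$ are $\mathrm{poly}(d,\kappa,1/\epsilon)$. Each algorithm below stops with an arbitrary answer if a step is undefined or its query budget is exceeded.

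**Goodness-of-fit.** Choose $\xi$ so that the bound in Lemma 5.3 is at most $g$.

1. Run the test of Lemma 2.2 at each input of Lemma 5.3, with total failure probability $0.01$. Reject if any of these tests rejects.
2. Apply Lemma 5.2 to $A$, and let $\mathcal T$ be the set of Corollary 3.3 for $\widetilde A$.
3. For each $\phi\in\mathcal T$, estimate $F_B(\chi(\phi))-F_B(\chi(0))$ within $\zeta$ by Lemma 2.3, with total failure probability $0.01$. Accept if and only if every estimate is within $2\zeta$ of $F_{\widetilde A}(\phi)$.

All queries can be chosen in advance. Only the cost of step 1 depends on $n$.

Suppose $\Delta(A,B)=0$. Then $F_A=F_B$ on the box, and (6) for $A$ shows that the test accepts with probability at least $0.93$.

Suppose $\Delta(A,B)>\epsilon$. If $\|G_A-G_B\|_1>g$, step 1 rejects with probability at least $0.99$. Otherwise, with probability at least $0.89$, the estimates are accurate and (5) and (6) hold for both matrices. On this event, acceptance would imply $|F_{\widetilde A}-F_{\widetilde B}|\le4\zeta\le\eta$ on $\mathcal T$. This difference would then be at most $\alpha$ on the whole box. By (5), we would have $|F_A-F_B|\le2\alpha+2\zeta\le\gamma^2$ on the domain of $\psi$. Lemma 2.4 would give $\Delta(A,B)<\epsilon$. So the test rejects.

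**Learning.** Use Lemma 5.4 to find $\widehat G$ within $g/2$ of $G_B$. Choose any $A$ with $\|G_A-\widehat G\|_1\le g/2$; the matrix $B$ shows that one exists. Apply Lemma 5.2 to $A$.

By (6) and Lemma 2.3, each value of $F_{\widetilde B}$ can be found within $\eta/2$ at a query cost independent of $n$. Corollary 3.3 gives $B'$ with $|F_{B'}-F_{\widetilde B}|\le2\alpha$. By (5), the function

$$\widehat F(\theta)=F_{B'}(\psi(\theta))-F_{B'}(\psi(0))$$

is within $5\alpha$ of $F_B$ on the domain of $\psi$. Output any $\widehat B$ with $|F_{\widehat B}-\widehat F|\le5\alpha$ on that domain. Lemma 2.4 gives $\Delta(\widehat B,B)\le\epsilon$. Allowing failure probability $0.01$ for the evaluations, the learner succeeds with probability at least $0.89$.

**Two-sample testing.** Learn both models within $\epsilon/5$. Accept if and only if the two outputs are at distance at most $\epsilon/2$. ∎

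## 6 Discussion

**Implications.** The two-sample test in fact estimates $\Delta$, so it also applies when the models are only approximately equal. In the goodness-of-fit test, the factor $\sqrt n$ is spent on at most $d^2+1$ inputs. The remaining cost of certifying every input is independent of the number of rows.

**Technical Novelty.** Local measurements reveal the magnitudes of the entries of a projection, but they can leave many signs undetermined. Recovering those signs is what causes the exponential cost in [UBMR17]. We do not recover them. Lemma 3.5 shows that undetected sign patterns are approximately closed under multiplication, so each new disagreement yields a new linearly independent pattern. The proof uses $P^2=P$ to turn a product of sign patterns back into an approximate model.

## 7 Conclusion and Future Directions

Every leverage score model can be tested and learned on all constrained inputs with polynomially many queries. We determined the dependence on $n$ up to logarithmic factors.

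The best exponents in $d$ and $1/\epsilon$ remain open. So does the exact dependence on $\kappa$, which is at most polynomial and more than polylogarithmic. Theorem 4.3 does not settle the running time of learning. Finally, we have not treated the corresponding testing problems for softmax models.

# Appendix

**Roadmap.** Sections A.1 and A.2 prove the remaining lower bounds. Sections A.3, A.4 and A.5 prove the lemmas of Section 5.1.

## A Missing Proofs

### A.1 Lower Bounds for Non-Adaptive and Polynomial-Time Tests

We use gain graphs (see [Zas03]). A loopless directed multigraph with $d$ vertices, $n$ arcs and nonzero gains $g_a$ defines a matrix with row $e_v-g_ae_u$ for each arc $a=(u,v)$. The gain $g(Z)$ of a cycle $Z$ in the underlying multigraph is the product of its gains in a chosen direction, with backward arcs inverted.

A set $S$ of $d$ arcs has determinant zero unless each component contains exactly one cycle. In that case,

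$$|\det A_S|=b_S\prod_{Z\subseteq S}|1-g(Z)|,\tag{7}$$

where $b_S>0$ does not depend on the signs of the gains. To see this, reverse arcs so that every vertex has in-degree one. Each reversal rescales a row by its gain, up to sign, and the resulting determinant factors over the cycles.

**Lemma A.1.** *Let $A,B$ have rank $d$ and come from the same digraph, with all $|g_a|\le2$. Suppose a spanning directed cycle $S$ has gain $1$ in $A$ and $-1$ in $B$, and all its subpaths have absolute gain at most $3$. If $\kappa=25nd^2$, then $\Delta(A,B)>1/(2d)$.*

*Proof.* Put weight $\kappa$ on $S$ and $1$ elsewhere. Since $A_S$ is singular, (4) shows that $A$ outputs a row outside $S$ with probability at least $1/d$.

After ordering its rows, $B_S=I-\Gamma$, where $\Gamma$ is a weighted cyclic shift with $\Gamma^d=-I$. Hence $B_S^{-1}=\frac12\sum_{j<d}\Gamma^j$ has norm at most $3d/2$. Rows have squared norm at most $5$, so each row outside $S$ has leverage score at most $12d^2/\kappa$. Their total output probability under $B$ is less than $1/(2d)$. ∎

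*Proof of Theorem 4.2.* Double every arc of a directed $d$-cycle. Independently for each pair, assign the gains $1$ and $1/2$ in random order. This defines $A$. Negate both gains of one pair to obtain $B$. Both matrices have rank $d$ by (7), and Lemma A.1 gives $\Delta(A,B)>1/(2d)$.

By (7), the squared minors differ only at sets $S$ containing one arc from each pair. For these sets, $\det(A_S)^2=(1-g(S))^2$ and $\det(B_S)^2=(1+g(S))^2\ge1$, with $g(S)$ computed in $A$. Thus (4) gives, for any fixed input,

$$\mathbb E\,\mathrm{TV}(p_A,p_B)\le\mathbb E\,\frac{4\sum_Sw^Sg(S)}{\sum_Sw^S}=4(3/4)^d,$$

where both sums range over these sets. A non-adaptive test with $m$ queries distinguishes $(A,A)$ from $(A,B)$ with average advantage at most $4m(3/4)^d$. ∎

*Proof of Theorem 4.3.* It is NP-hard to decide whether a digraph on $m\ge3$ vertices has a directed Hamiltonian path from $a$ to $b$. Add all arcs into $a$ and all arcs out of $b$, excluding loops. This does not change the answer.

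Give every arc gain $g=1+1/m$. Arrange $m^2$ copies of the digraph in a ring. Link $b$ in each copy to $a$ in the next by an arc of gain $g^{-(m-1)}$. This defines $A$. Negate one link to obtain $B$, and set $\kappa=25nd^2$. The graph is connected and contains a triangle of gain $g$, so both matrices have rank $d=m^3$.

If the Hamiltonian path exists, Lemma A.1 gives $\Delta(A,B)>1/(2d)$.

Otherwise, every simple path from $a$ to $b$ within a copy, with backward arcs allowed, has gain at most $g^{m-2}$. A cycle through the negated link passes through all links in the same direction. Its gain in $A$ therefore lies in $(0,g^{-m^2}]\subseteq(0,2^{-m}]$. By (7), corresponding squared minors agree within a factor $1+O(2^{-m})$. By (4), $\Delta(A,B)=O(2^{-m})$.

Both models can be simulated in polynomial time, up to negligible error. A polynomial-time test rejects with probability at least $2/3-o(1)$ in the first case. In the second, its transcript is within $o(1)$ of that for $(A,A)$, so it accepts with probability at least $2/3-o(1)$. ∎

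### A.2 Lower Bound for Large Weight Ratios

As in classical matroid oracle lower bounds [JK82], we hide one extra basis among exponentially many candidates. The task is to realize all the candidates by nearby real matrices.

*Proof of Theorem 4.4.* Let $k\ge2$, $m=k+1$ and $d=km$. Rows will be linear forms on the $d$-dimensional space

$$\{(x_0,\dots,x_k):x_j\in\mathbb R^m,\ x_0\in\mathrm{span}(e_1),\ (x_k)_m=0\}.$$

For $z\in\{\pm1\}^k$, $j\in[k]$ and $\sigma\in\{\pm1\}$, put

$$X_{j,\sigma}=\sigma I+t\,\mathbf 1[\sigma=z_j]\,e_{j+1}e_j^\top.$$

Block $(j,\sigma)$ consists of the $m$ forms $W_{j,\sigma}(x_j-X_{j,\sigma}x_{j-1})$, with invertible matrices $W_{j,\sigma}$ chosen below. There are $n=2d$ rows. Taking $t=0$ defines $A$, and a small $t>0$ defines $B_z$. Let $J_z=\{(j,z_j):j\in[k]\}$, and let $S_z$ be its set of $d$ rows.

**Ranks of sets of blocks.** For a set $J$ of blocks, consider the common kernel of its forms. Cut the chain $x_0,\dots,x_k$ at each layer $j$ from which $J$ contains no block. All $X_{j,\sigma}$ and $X_{j,+}-X_{j,-}$ are invertible. Hence a piece containing both blocks of some layer must vanish. Any other proper piece contributes dimension $1$ if it contains $x_0$, dimension $m-1$ if it contains $x_k$, and dimension $m$ otherwise.

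The only remaining case is $J=J_y$ for some $y\in\{\pm1\}^k$. Here

$$e_m^\top X_{k,y_k}\cdots X_{1,y_1}e_1=t^k\,\mathbf 1[y=z],$$

and the kernel has dimension one or zero according to whether this number vanishes. Write $\rho(J)$ for the rank of $J$ in $A$. We have shown:

- $J$ has the same rank in $A$ and $B_z$, except that $J_z$ has rank $d-1$ in $A$ and $d$ in $B_z$.
- $\rho(J)=m|J|$ for $J\subsetneq J_z$.
- Adding any further block to $J_z$ raises $\rho$ to $d$.

**Minors.** Rado's theorem [Rad42] says that a list of subspaces has linearly independent representatives if and only if every sublist spans dimension at least its length. Thus, for generic $W_{j,\sigma}$, a $d$-set $S$ is a basis of $A$ if and only if it has at most $\rho(J)$ rows in every $J$.

The product of these basis minors and of all $\det W_{j,\sigma}$ is a nonzero polynomial of degree at most $2^nd$. Fix integer matrices $W_{j,\sigma}$, with entries in $[0,2^nd]$, at which it does not vanish. We obtain two facts.

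1. The set $S_z$ is the only basis of $B_z$ that is not a basis of $A$. Any other non-basis of $A$ violates a rank inequality that also holds for $B_z$.
2. Replacing one row of $S_z$ by any row outside it gives a basis of $A$. The remaining $d-1$ rows satisfy all rank inequalities, and the new block raises the rank of every subset of $J_z$.

Each maximal minor is an integer polynomial in $t$ of degree at most $d$. The absolute values of its coefficients sum to at most an integer $Y=2^{O(d^2)}$. Put $t=1/(4^kY)$. Nonzero minors of $A$ then change by a factor $1\pm4^{-k}$, and

$$t^d\le|\det(B_z)_{S_z}|\le4^{-k}.$$

**Queries.** Say that $w$ *selects* $z$ if all weights in $S_z$ strictly exceed all other weights. An input selects at most one $z$. If it does not select $z$, fact 2 gives a basis $S$ of $A$ with $w^S\ge w^{S_z}$. By (4), $\mathrm{TV}(p_A,p_{B_z})=O(4^{-k})$ at this input.

Now take $\kappa=4d\,2^nY^2t^{-2d}=2^{O(d^3)}$. Put weight $\kappa$ on $S_z$ and $1$ elsewhere. By (4), an output outside $S_z$ has probability at least $1/d$ under $A$ and at most $1/(4d)$ under $B_z$. Thus $\Delta(A,B_z)>1/(2d)$.

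Couple the runs of a $q$-query test on $A$ and on $B_z$, for uniform $z$. The run on $A$ selects $z$ with probability at most $q2^{-k}$. So the runs differ with probability $O(q2^{-k})$, and $q=\Omega(2^k)$. ∎

### A.3 Row Reduction

We approximate a zonotope by sampling its generators, following the approach of [BLM89].

*Proof of Lemma 5.2.* Consider the space of vectors $f=(u_i^\top Xu_i)_{i\in[n]}$ with $X$ symmetric. Its dimension is $D\le d^2$. By Auerbach's lemma, it has a basis $f^1,\dots,f^D$ with $\|f^a\|_1=1$ in which every coefficient of every $f$ is at most $\|f\|_1$ in absolute value. Put

$$q_i=\frac1{2n}+\frac1{2D}\sum_a|f^a_i|.$$

Draw $i_1,\dots,i_N$ independently from $q$, and scale row $i_j$ by $(Nq_{i_j})^{-1/2}$. Let $\rho^j=e_{i_j}/(Nq_{i_j})$ and $\rho=\sum_j\rho^j$. For $\phi\in\mathbb R^N$, put $v(\phi)=\sum_je^{\phi_j}\rho^j$.

**The maps.** Let $\varphi$ be the identity or the absolute value. Symmetrization and contraction [LT91, Lemma 6.3 and Theorem 4.12] give, with independent signs $\varepsilon_j$,

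$$\mathbb E\sup_{\|f\|_1\le1}\Big|\sum_i(\rho_i-1)\varphi(f_i)\Big|\le4\,\mathbb E\sup_{\|f\|_1\le1}\Big|\frac1N\sum_j\varepsilon_j\frac{f_{i_j}}{q_{i_j}}\Big|\le4D\sqrt{2D/N}.$$

The second step expands $f$ in the basis and uses $\sum_i(f_i^a)^2/q_i\le2D$. For $N=O(d^6\kappa^2/\gamma^2)$, the left supremum is at most $\gamma/\kappa$ for both choices of $\varphi$, with probability $0.99$.

Define the compact convex sets

$$Z(r)=\{M_A(e^\theta):\|\theta\|_\infty\le r\},\qquad\widetilde Z(r)=\{M_A(v(\phi)):\|\phi\|_\infty\le r\}.$$

The support function of $Z(r)$ at $X$ is $\sum_i(f_i\cosh r+|f_i|\sinh r)$. For $0\le r\le R$, its derivative in $r$ is at least $e^{-R}\|f\|_1$. The support function of $\widetilde Z(r)$ is the same sum weighted by $\rho_i$. The two differ by at most $e^R(\gamma/\kappa)\|f\|_1=\gamma e^{-R}\|f\|_1$. Hence

$$Z(R-2\gamma)\subseteq\widetilde Z(R-\gamma)\subseteq Z(R).$$

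Choose $\psi$ and $\chi$ so that $M_A(e^\theta)=M_A(v(\phi))$ whenever $\phi=\psi(\theta)$ or $\theta=\chi(\phi)$. If the inclusions fail, let both maps be zero.

**Transfer to $B$.** Take such a pair and put $y=e^\theta-v(\phi)$. Let $K=|G_A-G_B|$ entrywise, and let $g=\|K\|_1$. By (1), $y^\top G_Ay=0$. Since $|y_i|\le\sqrt\kappa(1+\rho_i)$,

$$\|M_B(y)\|_F^2=y^\top(G_B-G_A)y\le\kappa(\mathbf1+\rho)^\top K(\mathbf1+\rho).$$

Expand $\rho=\sum_j\rho^j$ in the last quadratic form. By independence, the terms other than $(\rho^j)^\top K\rho^j$ have total expectation at most $4g$.

Let $\ell,\ell'$ be the diagonals of $P_A(0),P_B(0)$. They are the row sums of $G_A,G_B$, so $\|\ell-\ell'\|_1\le g$. Also $K_{ii}=|\ell_i-\ell_i'|(\ell_i+\ell'_i)$, which gives

$$\sum_j(\rho^j)^\top K\rho^j\le\langle\rho,|\ell-\ell'|\rangle\,\langle\rho,\ell+\ell'\rangle.$$

The two factors have expectations at most $g$ and $2d$. By Markov's inequality, with probability $0.97$ we have $\|M_B(y)\|_F^2=O(d\kappa g)$ for all pairs at once.

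Since $M_B(e^\theta)\succeq\kappa^{-1/2}I$, for small $c_1$ the matrix $M_B(v(\phi))$ is positive definite and

$$|\log\det M_B(e^\theta)-\log\det M_B(v(\phi))|=O(d\kappa\sqrt g)\le\zeta/2.$$

Thus $\widetilde B$ has rank $d$. The first logarithm is $F_B(\theta)$, and the second is $F_{\widetilde B}(\phi)$ plus a constant. Subtracting two instances gives (5) and (6). ∎

### A.4 Testing the Squared Projection

*Proof of Lemma 5.3.* Let $\pi=p_A(0)$ and $x_i=u_i/\|u_i\|_2$, with any unit vector chosen for a zero row. Define $x_i'$ in the same way for $B$. Let $T,T'$ be the operators on $L^2(\pi)$ with kernels $\langle x_i,x_j\rangle^2$ and $\langle x'_i,x'_j\rangle^2$. Both are positive semidefinite, with trace $1$ and rank at most $d^2$.

We have $(G_A)_{ij}=d^2\pi_i\pi_j\langle x_i,x_j\rangle^2$. Define $G'_{ij}=d^2\pi_i\pi_j\langle x'_i,x'_j\rangle^2$.

Put $\lambda=\xi^{1/4}$ and $\tau=\sqrt\xi$. Let $f_a$ be the orthonormal eigenfunctions of $T$ with eigenvalue at least $\lambda$, extended by zero outside the support of $\pi$. Let $\Pi$ project onto their span. The kernel of $T$ has unit diagonal, so $h_a=\sqrt\lambda f_a$ satisfies $\|h_a\|_\infty\le1$. Our inputs are $0$ and the points $\tau h_a$.

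Agreement at $0$ gives $\|G'-G_B\|_1\le4d^2\xi$. By (1), for $\|h\|_\infty\le1$,

$$\|p_A(\tau h)-p_A(0)-\tau(p_A(0)\circ h-G_Ah/d)\|_1=O(\tau^2),$$

and likewise for $B$. Hence $\|(G_A-G_B)h_a\|_1=O(d\sqrt\xi)$, and

$$\langle f_a,(T-T')f_b\rangle_\pi=\frac{h_a^\top(G_A-G')h_b}{d^2\lambda}=O(\xi^{1/4}).$$

So the trace and the Hilbert–Schmidt norm of $\Pi(T-T')\Pi$ are $O(d^2\xi^{1/4})$. Also $\mathrm{tr}((I-\Pi)T)\le d^2\lambda$. Since $T$ and $T'$ have equal traces, $\mathrm{tr}((I-\Pi)T')=O(d^2\xi^{1/4})$.

Every $0\preceq Y\preceq I$ satisfies

$$\|Y-\Pi Y\Pi\|_{\rm HS}\le2\|Y(I-\Pi)\|_{\rm HS}\le2\sqrt{\mathrm{tr}((I-\Pi)Y)}.$$

Applying this to $T$ and $T'$ gives $\|T-T'\|_{\rm HS}=O(d^2\xi^{1/8})$. Finally, $\|G_A-G'\|_1\le d^2\|T-T'\|_{\rm HS}$ by Cauchy–Schwarz. ∎

### A.5 Learning the Squared Projection

We use a form of the noisy power method [HP14], with a polynomial filter that amplifies all significant eigenvalues at nearly the same rate.

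Let $\pi=p_B(0)$, and let $\widehat\pi$ be the empirical distribution of $O(n\log n)$ samples. Put $\mu_i=\widehat\pi_i/2+1/(2n)$. By a Chernoff bound, with probability $0.99$ we have $\mu_i\ge\pi_i/4$ for all $i$. Condition on this event.

Below, $\|\cdot\|$, inner products and outer products refer to $L^2(\mu)$. Define

$$T=\mathrm{Diag}(\mu)^{-1}G_B/(4d^2).$$

This operator is positive semidefinite, with trace at most $1$ and rank at most $d^2$. Its kernel $(G_B)_{ij}/(4d^2\mu_i\mu_j)$ lies in $[0,4]$. If $\Pi$ projects onto its range, then

$$\|Tf\|_\infty\le4\|\Pi f\|.\tag{8}$$

**Lemma A.2.** *Let $\Lambda\ge1$, $0<\zeta<1$ and $\|f\|_\infty\le\Lambda$. With $n\cdot\mathrm{poly}(d,\Lambda,1/\zeta,\log n)$ queries one can compute $Tf+e$, where with probability at least $1-\zeta$ we have $\|e\|_\infty\le\zeta$ and $\|\Pi e\|\le\zeta/\sqrt n$.*

*Proof.* Put $h=f/\Lambda$. The weights $w=\mathbf1+\tau h$ are allowed for $|\tau|\le1/4$. By (1), applied to $B$, the output probabilities satisfy

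$$\frac{p_i}{w_i}=\frac1d\sum_{j\ge0}(-\tau)^ju_i^\top M_B(h)^ju_i.$$

All coefficients are at most $\pi_i$ in absolute value, and the linear coefficient is $-(G_Bh)_i/d$.

Bernstein's polynomial inequality gives $|q'(0)|\le4L\max_{|\tau|\le1/4}|q(\tau)|$ for polynomials of degree at most $L$. By duality, there is a signed measure $\nu$ on $[-1/4,1/4]$, of total variation $V\le4L$, that integrates each such $q$ to $q'(0)$.

Draw $\tau$ from $|\nu|/V$, and let $\sigma$ be the sign of $\nu$ at $\tau$. Query $w$, and on output $i$ form

$$Y=-\frac{\sigma\Lambda V}{4d\mu_iw_i}\,e_i.$$

Bounding the tail of the series gives $\|\mathbb EY-Tf\|_\infty=O(\Lambda L4^{-L})$. Index $i$ occurs with probability $O(\mu_i)$, and then $|Y_i|=O(\Lambda L/\mu_i)$. Thus $\mathbb E\langle x,Y\rangle^2=O(\Lambda^2L^2)$ for every unit vector $x$. Each coordinate of $Y$ has size $O(n\Lambda L)$ and variance $O(n\Lambda^2L^2)$.

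Average $m$ independent copies, with $L=\lceil\log_2m\rceil$. The error satisfies $\mathbb E\|\Pi e\|^2=O(d^2\Lambda^2L^2/m)$. Once the bias is below $\zeta/2$, Bernstein's concentration inequality gives

$$\Pr[\|e\|_\infty>\zeta]\le2n\exp\big(-\Omega(m\zeta^2/(n\Lambda^2L^2))\big).$$

Together with Markov's inequality, this proves the claim for $m$ of the stated size. ∎

*Proof of Lemma 5.4.* Let $J=\lceil\log_2n\rceil$ and $b=n^{1/(2J)}\le2$. For an integer $K$ chosen below, put $Q=I-(I-T)^K$, so that $0\preceq Q\preceq\Pi$.

**An ideal estimator.** Draw $z_i=\pm\mu_i^{-1/2}$ with independent uniform signs. Then $\mathbb E[z\otimes z]=I$, $\mathbb E\|\Pi z\|^2\le d^2$ and $\mathbb E\|\Pi z\|^4\le3d^4$. Put $y=Q^Jz$. The operator $(Ty)\otimes y$ has mean $TQ^{2J}$, and

$$\|T-TQ^{2J}\|_{\rm HS}\le2dJ\max_{0\le x\le1}x(1-x)^K\le2dJ/K.$$

With probability $0.98$, the average of $m$ independent copies is within $O(dJ/K+d^2/\sqrt m)$ of $T$, and every copy has $\|\Pi z\|\le10d\sqrt m$.

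**Computing $y$.** Start with $f_0=z/\sqrt n$, which has $\|f_0\|_\infty\le\sqrt2$. Given $f_j$ with $j<J$, set $x_0=f_j$. For $k=0,\dots,K-1$, use Lemma A.2 to compute $v_k=Tx_k+e_k$, and set $x_{k+1}=x_k-v_k$. Then put

$$f_{j+1}=b\sum_{k<K}v_k=bQf_j+b\sum_{k<K}(I-T)^{K-1-k}e_k.\tag{9}$$

Take $\zeta\le1/(200mJK)$. We check by induction that Lemma A.2 applies with $\Lambda=O(Kd\sqrt m)$. As long as earlier calls succeed, (9) and $b^J=\sqrt n$ show that every vector $x$ to be multiplied has $\|\Pi x\|\le\|\Pi z\|+JK\zeta$. By (8), every computed product has sup norm $O(d\sqrt m)$. The next vector to be multiplied is a combination of $f_0$ and at most $2K$ such products, with coefficients at most $2$ in absolute value. This proves the bound on $\Lambda$. All calls, including one final call per copy, succeed with probability at least $0.99$.

Since $y=(bQ)^Jf_0$, equation (9) gives $\|\Pi f_J-y\|\le JK\zeta$ and $\|(I-\Pi)f_J\|\le2K\zeta$. The final call, applied to $f_J$, gives $v$ with $\|v-Ty\|\le4JK\zeta$.

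**The estimate.** Let $\widehat T$ be the average of $v\otimes f_J$ over the $m$ copies. Then

$$\|\widehat T-T\|_{\rm HS}=O\big(dJ/K+d^2/\sqrt m+JK\zeta d\sqrt m\big).$$

Choose $K=O(d^3J/g)$ and $m=O(d^8/g^2)$ large enough, and then $\zeta$ inverse polynomially small, so that this is at most $g/(4d^2)$. Let $\widehat G_{ij}$ be $4d^2\mu_i\mu_j$ times the kernel of $\widehat T$ at $(i,j)$. Cauchy–Schwarz gives $\|\widehat G-G_B\|_1\le g$.

The total failure probability is at most $0.04$. The $m(JK+1)$ calls use $n\cdot\mathrm{poly}(d,1/g,\log n)$ queries in all. ∎
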